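# Differentially Private Set Union without the Cost of δ

Claude

*Autonomous unpublished manuscript*

**Abstract.** In differentially private set union, each user holds at most $\Delta$ items from an unbounded universe, and we want to publish as much of the union as possible. Algorithms based on Gaussian noise need an item to be held by order $\sqrt\Delta\log(1/\delta)$ users. We show that the dependence on $\delta$ disappears when users do not overlap heavily in their rare items, and we find the exact asymptotic optimum. Our algorithm is $(\varepsilon,\delta)$-private on all databases. It releases an item held by $c$ users of small overlap with probability at least $\sin^2(\frac12\min\{\pi,\mu_\varepsilon c/\sqrt\Delta\})-o(1)$, even for $\delta=\exp(-\Delta^{\Omega(1)})$. Here $\mu_\varepsilon$ is an explicit constant. No private algorithm improves this curve at any point, even with $\delta=\Delta^{-3/2}$. For users who draw items independently, for example from Zipf's law, we determine the largest possible expected output size up to a factor $1+o(1)$, and attain it without knowing the frequencies. The main tool is an update policy in which users adjust their contributions in response to the noise drawn so far.

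## 1. Introduction

Vocabularies, search queries and SQL keys must often be discovered from private data before anything else can be computed. Gopi, Gulhane, Kulkarni, Shen, Shokouhi and Yekhanin [GGK+20] formulated this task as set union.

**Definition 1.1** (Differential privacy [DR14]). Write $P\approx_{\varepsilon,\delta}Q$ if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. An algorithm is $(\varepsilon,\delta)$-DP if its output laws are so related whenever one database is the other with a user added.

**Problem 1.1** (DPSU). A database is a multiset of sets $W_1,\dots,W_n$, one per user, each of size at most $\Delta$. Find an $(\varepsilon,\delta)$-DP algorithm that outputs a large set $S\subseteq\bigcup_iW_i$.

The *count* $c_u$ of an item $u$ is the number of users holding it. For $\Delta=1$, the best release probability for each count is known exactly [DVGM22]. We treat the opposite regime, where $\varepsilon>0$ is fixed and $\Delta\to\infty$. With $\varphi,\Phi$ the standard normal density and distribution function, put

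$$z_\varepsilon=\Phi^{-1}\Big(\frac{e^\varepsilon}{1+e^\varepsilon}\Big),\qquad \mu_\varepsilon=2\sinh(\varepsilon)\,\varphi(z_\varepsilon),\qquad F_\varepsilon(x)=\sin^2\frac{\min\{\pi,\mu_\varepsilon x\}}2 .$$

For example, $\mu_1\approx0.78$ and $\mu_3\approx1.98$.

**Definition 1.2** (Generic users). Given parameters $k$ and $L$, an item is *rare* if its count is at most $L^4k$. User $i$ is *generic* if

$$\sum_{j\ne i}\big|\{u\in W_i\cap W_j:\ u\text{ rare}\}\big|^2\le k^4/L^{800}.$$

In the first theorem $k=\sqrt\Delta$ and $L=\lceil\log(\Delta/\delta)\rceil$. A user who shares at most $\sqrt\Delta/\mathrm{poly}(L)$ rare items with each other user is then generic. Frequent items, such as stop words, may be shared freely.

**Theorem 1.1** (The optimal release curve). *Fix $\varepsilon>0$ and let $\Delta\to\infty$.*

*(a) Suppose $L\le\Delta^{1/2000}$. There is a polynomial-time $(\varepsilon,\delta)$-DP algorithm such that, in every database with at most $\Delta/\delta$ users, an item held by $c$ generic users is released with probability at least $F_\varepsilon(c/\sqrt\Delta)-o(1)$.*

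*(b) Suppose $\delta\le\Delta^{-3/2}$ and fix $b>0$. Consider databases with at most $\Delta^3$ users in which any two users share at most $10$ items. If an $(\varepsilon,\delta)$-DP algorithm releases every item of count at least $b\sqrt\Delta$ with probability at least $q$ on all of them, then $q\le F_\varepsilon(b)+o(1)$.*

The optimal threshold is therefore $\pi\sqrt\Delta/\mu_\varepsilon$, whether $\delta$ is polynomially small or $\exp(-\Delta^{\Omega(1)})$. Privacy requires no assumption on the data. For utility some assumption on overlaps is necessary (Remark 5.1).

Our second theorem concerns the objective $|S|$ itself. A *profile* is a nonincreasing function $\nu:(0,\infty)\to[0,\infty)$, not identically zero, with $x\nu(x)$ bounded. Given a scale $k$, let $N=k^5$ and $I=[1/k,k]$. The random database $\mathcal D_k(\nu)$ is generated as follows.

- There are $m=\lceil Nk\int_I\nu(x)\,dx/x\rceil$ items, with i.i.d. frequencies $x_u\in I$ of density proportional to $\nu(x)/x$.
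- There are $\mathrm{Poisson}(N)$ users. Each holds each item $u$ independently with probability $p_u=kx_u/N$.

Thus a user holds about $k^2\nu(x)\,dx$ items with counts in $[kx,k(x+dx)]$. Zipf's law, which [GGK+20] observe in their data, is $\nu(x)=1/x$.

A *curve* is a smooth $\alpha:[0,\infty)\to[0,\pi]$ with $\alpha(0)=0$ whose derivative has compact support in $(0,\infty)$. Define its yield and energy, and the capacity of the profile, by

$$\mathcal Y(\alpha)=\int_0^\infty\sin^2\frac{\alpha(x)}2\,\frac{\nu(x)}x\,dx,\qquad \mathcal E(\alpha)=\int_0^\infty\alpha'(x)^2\nu(x)\,dx,$$

$$\mathrm{Cap}_\varepsilon(\nu)=\sup\{\mathcal Y(\alpha):\mathcal E(\alpha)\le\mu_\varepsilon^2\}.$$

**Theorem 1.2** (The optimal output size). *Fix $\varepsilon>0$, let $k\to\infty$, and let $\exp(-\lfloor k^{1/1000}\rfloor)\le\delta\le k^{-3}$. For every profile $\nu$, the supremum of $\mathbb E|S|$ on $\mathcal D_k(\nu)$ over all $(\varepsilon,\delta)$-DP set union algorithms is*

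$$(\mathrm{Cap}_\varepsilon(\nu)+o(1))\,Nk .$$

*One polynomial-time algorithm, given $k$ but not $\nu$, attains this for every profile.*

Both results are asymptotic. We have not optimized the large powers of $L$, and we make no claim about performance at practical values of $\Delta$. Running times treat real arithmetic, one-dimensional Gaussian integrals and singular value decompositions as exact.

### 1.1 Baseline algorithms

The standard approach builds a weighted histogram, adds noise, and keeps the items above a threshold [KKMN09, GGK+20]. With unit $\ell_2$ budgets and Gaussian noise, the threshold has order $\log(1/\delta)$ when $\delta\le1/\Delta$. If all $\Delta$ items of a user need weight, an item therefore needs order $\sqrt\Delta\log(1/\delta)$ holders.

The update policies of [GGK+20] and the parallel methods of [SDH23, CCEZ25] move weight to where it is useful, but they do not lower the noise. On Zipfian data, Theorem 1.2 gives order $\log(1/\delta)$ times as many items as any policy can give in the Gaussian framework of [GGK+20] (Remark 5.2).

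**Related work.** Harrison and Manurangsi [HM26] improve on Gaussian noise with non-additive release rules, analyzed through Rényi composition. Dagan and Kur [DK22] answer $\Delta$ counting queries with bounded noise of order $\sqrt{\Delta\log(1/\delta)}$. Both keep the factor $\sqrt{\log(1/\delta)}$ of advanced composition. That factor is necessary for worst-case marginals, by an argument that duplicates users [SU16], and no data-independent additive noise beats the Gaussian in the high-dimensional limit [WBP26]. Rates without the factor are known for Gaussian estimation with more samples than dimensions [AAK21]. Here the items far outnumber the users.

For $\Delta>1$, no algorithm is optimal on every individual database [DKK+25, HM26]. Those results use competitors tailored to one database, so they do not conflict with ours. Dick, Joseph and Raman [DJR26] give guarantees in terms of missing mass. Kulkarni [Kul26] found a counterexample to the $\ell_1$-descent claim in [GGK+20], which we do not use.

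### 1.2 Our techniques

Suppose a user adds $\mu a$ to a histogram, where $a$ is a unit vector and the noise is standard Gaussian. Along $a$, the user changes the output law from $\mathcal N(0,1)$ to $\mathcal N(\mu,1)$. The likelihood ratio is unbounded, which forces $\mu\approx\varepsilon/\sqrt{2\log(1/\delta)}$.

Among laws whose ratio to $\mathcal N(0,1)$ lies in $[e^{-\varepsilon},e^\varepsilon]$, the largest mean is $\mu_\varepsilon$. It is attained by a two-level reweighting, as in locally private mean estimation [BDF+18, AFT22]. We make every user produce this law at once, from one shared supply of noise.

To do so, we reveal the output in rounds. Each user watches the noise in their own direction and steers their contribution with a discretized Föllmer drift (see [Leh13]). Individual privacy filters [FZ21] track a user's divergence. Our policy instead tracks the user's *realized* privacy loss.

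The difficulty is that the noise is secret, so the reactions of other users could expose a given user. We prove that they do not when contribution vectors are nearly orthogonal (Section 3). A contractive filter enforces near-orthogonality on every database without increasing $\varepsilon$ (Section 4).

Finally, a bit with success probability $\sin^2(\theta/2)$ has Fisher information $1$ in $\theta$, just as unit Gaussian noise does. It passes from "never" to "always" over an interval of length $\pi$. This explains $F_\varepsilon$.

The lower bounds (Section 5) use fingerprinting [BUV14, DSS+15], with a test chosen to lose no constant.

## 2. Preliminaries

We use composition, post-processing and group privacy freely [DR14]. Norms are Euclidean unless marked, $\circ$ is the entrywise product, and $G$ is a standard normal variable.

Throughout, $L$ is a sufficiently large integer and

$$K=L^4,\qquad Z=L^5,\qquad R=L^{50},\qquad \eta=R^{-3}.$$

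Constants $C$ and $O(\cdot)$ may depend on quantities fixed before $L\to\infty$. A probability is *negligible* if it is $e^{-\Omega(L^2)}$. A union of $e^{O(L)}$ negligible events is negligible. Gaussian noise whose standard deviation is at least $L^{3/2}$ times the $\ell_2$-sensitivity gives $(o(1),\text{negligible})$-DP.

**Lemma 2.1** ([Pin94, Theorem 3.5]). *Let $D_1,D_2,\dots$ be martingale differences in a Euclidean space with $\|D_i\|\le c_i$. With probability at least $1-2e^{-L^2/2}$, all partial sums have norm at most $L(\sum_ic_i^2)^{1/2}$.*

In particular, if $\zeta$ has independent centered entries bounded by $K$, then a fixed matrix $M$ satisfies $\|M\zeta\|\le Z\|M\|_F$ except with negligible probability.

**Lemma 2.2** ([CGS11, Chapter 4]). *A sum of independent centered variables bounded by $b$ is within Wasserstein-1 distance $O(b)$ of the centered normal law with the same variance.*

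Let $g_\varepsilon$ equal $e^\varepsilon$ above $z_\varepsilon$ and $e^{-\varepsilon}$ below it. Then

$$\mathbb E\,g_\varepsilon(G)=1,\qquad \mathbb E\,Gg_\varepsilon(G)=\mu_\varepsilon.\tag{1}$$

Fix $\varepsilon_0>0$ and a smooth $g:\mathbb R\to[e^{-\varepsilon_0},e^{\varepsilon_0}]$ with compactly supported derivative and $\mathbb E g(G)=1$. Put $\mu=\mathbb E\,Gg(G)$. By smoothing and slightly translating $g_{\varepsilon_0}$, we can make $\mu$ arbitrarily close to $\mu_{\varepsilon_0}$. For $t\in[0,1]$ define

$$\Lambda(t,x)=\log\mathbb E\,g(x+\sqrt{1-t}\,G),\qquad\psi=\Lambda_x .$$

All derivatives of $\Lambda$ are bounded, $|\Lambda|\le\varepsilon_0$, $\Lambda(0,0)=0$ and $\psi(0,0)=\mu$. The heat equation gives

$$\Lambda_t+\tfrac12\Lambda_{xx}+\tfrac12\psi^2=0,\qquad\psi_t+\tfrac12\psi_{xx}+\psi\psi_x=0.\tag{2}$$

**Definition 2.1.** A *regular channel* is a family of positive densities $(p_\theta)_{\theta\in\mathbb R}$ with Fisher information identically $1$ and $|\partial_\theta^j\log p_\theta(y)|\le K$ for $j=1,2,3$.

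Under $p_\theta$, the score $\zeta=\partial_\theta\log p_\theta$ has mean $0$ and variance $1$, and $\kappa=1+\partial_\theta^2\log p_\theta$ has mean $0$.

## 3. Near-orthogonality implies bounded privacy loss

An *instance* has finitely many coordinates, split into blocks $1,\dots,R$. Block $r$ has a histogram $H_r$ and a matrix $A_r$ with one row per user.

Let $\Pi(A)$ be $A$ with its singular values capped at $R^{-1/2}$. This is the Frobenius projection onto an operator-norm ball, so it is $1$-Lipschitz in $\|\cdot\|_F$. Also $\|\Pi(A)y\|\le\|Ay\|$ for all $y$.

> **Algorithm 1: the feedback update policy**
>
> Every user $j$ starts in state $(t_j,x_j,w_j)=(0,0,0)$. For $r=1,\dots,R$:
>
> 1. Set $B_r=\Pi(A_r)$ and $\theta=H_r+B_r^{\mathsf T}w$.
> 2. For each coordinate $u$ of block $r$, independently output $Y_u\sim p_{\theta_u}$. Let $\zeta_u$ be its score at $\theta_u$.
> 3. Set $\xi=B_r\zeta$, and let $v_j$ be the squared norm of row $j$ of $B_r$.
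> 4. Each user updates
> $$(t,x,w)\leftarrow\big(t+v,\ \ x+\xi+\psi(t,x)v,\ \ w+\psi_x(t,x)\xi\big).$$

Since $v_j\le1/R$, we always have $t_j\le1$. One should think of $\mu+w_j$ as the current weight of user $j$. The feedback barely moves any single coordinate.

**Lemma 3.1.** *If column $u$ of $A_r$ has norm at most $\eta$, then $\mathbb E(\theta_u-H_u)^2\le C\eta^2$.*

*Proof.* Let $y$ be column $u$ of $B_r$, so $\|y\|\le\eta$. Then $\theta_u-H_u=\langle y,w\rangle$ is a sum of martingale differences. The one from round $s$ has conditional variance $\|B_s^{\mathsf T}\mathrm{diag}(\psi_x)y\|^2\le C\eta^2/R$. ∎

**Theorem 3.1.** *Let $(H^-,A^-)$ and $(H^+,A^+)$ be instances on the same blocks with at most $e^{3L}$ users. The second has one extra user $*$, whose row in block $r$ is $a_r$. Suppose that for every $r$:*

1. *$\|a_r\|\le R^{-1/2}$, and the columns of $A_r^+$ have norm at most $\eta$;*
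2. *$\|A_r^-a_r\|\le\eta^2$;*
3. *$\|A_r^+-[A_r^-;a_r]\|_F\le\eta$ and $\|H_r^+-H_r^--\mu a_r\|\le\eta$.*

*Then for any regular channel, the output laws of Algorithm 1 satisfy $P^+\approx_{\varepsilon_0+1/L,\ \mathrm{negligible}}P^-$.*

Here $[A;a]$ denotes $A$ with the row $a$ appended. Write $B_r^+=[\bar B_r;b_r]$ and $E_r=\bar B_r-B_r^-$. We need two lemmas.

**Lemma 3.2.** *The quantities $\|E_r\|_F$, $\|B_r^-b_r\|$, $\|H_r^+-H_r^--\mu b_r\|$, $\|b_r\|_\infty$ and all column norms of $B_r^\pm$ are $O(\eta)$.*

*Proof.* Drop the subscript $r$. Since $\|\Pi(A)y\|\le\|Ay\|$, it suffices to show $\|B^+-[B^-;a]\|_F\le3\eta$.

If $\|a\|<\eta$, compare $A^+$ with $[A^-;0]$, whose projection is $[B^-;0]$. Otherwise let $A^\circ$ be $A^-$ with its rows projected orthogonally to $a$. Then $\|A^\circ-A^-\|_F=\|A^-a\|/\|a\|\le\eta$, and $\Pi([A^\circ;a])=[\Pi(A^\circ);a]$. In both cases the claim follows because $\Pi$ is $1$-Lipschitz. ∎

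**Lemma 3.3.** *For every user, after any number of rounds and for any outputs,*

$$\mu+w=\psi(t,x)-\sum_sJ_\psi,\qquad\sum_s\big(\psi\xi+\tfrac12\psi^2v\big)=\Lambda(t,x)-\sum_sJ_\Lambda.\tag{3}$$

*The sums run over the rounds so far, and each summand is evaluated at the starting state and the $(v,\xi)$ of its round. For $f\in\{\psi,\Lambda\}$,*

$$J_f(t,x,v,\xi)=\tfrac12f_{xx}(t,x)(\xi^2-v)+\rho_f,\qquad|\rho_f|+|\partial_t\rho_f|+|\partial_x\rho_f|\le C(|\xi|+\sqrt v)^3.$$

*Moreover $J_\psi$ is $C$-Lipschitz in $(v,\xi)$.*

*Proof.* Define

$$J_f=f(t+v,x+\xi+\psi v)-f-f_x\xi-(f_t+\psi f_x+\tfrac12f_{xx})v.$$

By (2), the coefficient of $v$ in parentheses is $0$ for $f=\psi$ and $\psi^2/2$ for $f=\Lambda$. Telescoping gives (3), and the Lipschitz claim is immediate.

The term $\rho_f$ is the Taylor remainder of $(v,\xi)\mapsto f(t+v,x+\xi+\psi v)$ after the monomials $1,\xi,v,\xi^2$. This function and its $t$- and $x$-derivatives have bounded derivatives in $(v,\xi)$, which gives the bound. ∎

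*Proof of Theorem 3.1.* The states of both runs are deterministic functions of the outputs. We draw the outputs from $P^+$ and feed them to both runs. A bar denotes the restriction of a $+$ quantity to the common users. The vectors $\zeta,\kappa$ refer to the $+$ run.

Let $\sigma_r=\|\bar x-x^-\|+\|\bar w-w^-\|$ after $r$ rounds. By Lemma 3.2, we always have $\|\bar v-v^-\|=O(\eta)$ and $\|\bar t-t^-\|=O(R\eta)$. In round $r$, write

$$d_r=\theta^+-\theta^-=(\mu+w_*)b_r+e_r,$$

$$e_r=(H_r^+-H_r^--\mu b_r)+E_r^{\mathsf T}\bar w+(B_r^-)^{\mathsf T}(\bar w-w^-).\tag{4}$$

Both vectors are determined by earlier rounds.

For each user of the $+$ run, let $\chi_j$ be $\min\{\xi_j^2,Z^2/R\}$ minus its conditional mean given earlier rounds. Then $|\chi_j|\le Z^2/R$. Conditionally, $\xi_j$ has variance $v_j$ and is sub-Gaussian with variance proxy $K^2/R$. Hence $\xi_j^2-v_j=\chi_j+O(R^{-2})$ whenever $|\xi_j|\le Z/\sqrt R$.

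**Good rounds.** Call round $r$ *good* if the following hold.

- (G1) $\|M\zeta\|\le Z\|M\|_F$ when $M$ is a row of $B_r^+$, or $E_r$, or $e_r^{\mathsf T}$, or $E_s^{\mathsf T}\mathrm{diag}(\psi_x(\bar t,\bar x))\bar B_r$ for some $s>r$.
- (G2) $\|M\kappa\|\le2Z\|M\|_F$ when $M$ is $B_r^-\mathrm{diag}(d_r)$ or $(d_r\circ d_r)^{\mathsf T}$.
- (G3) With sums over rounds $1,\dots,r$, and for $f\in\{\psi,\Lambda\}$,

$$\Big\|\sum\big(\psi_{xx}(\bar t,\bar x)-\psi_{xx}(t^-,x^-)\big)\circ\bar\chi\Big\|\le Z^3R^{-3/2},$$

$$\Big|\sum f_{xx}(t_*,x_*)\chi_*\Big|\le Z^3R^{-1/2},\qquad\Big|\sum\big(\mu+w_*-\psi(t_*,x_*)\big)\xi_*\Big|\le L^{-4}.$$

**Claim 3.1.** *If rounds $1,\dots,r$ are good, then after round $r$,*

$$\sigma_r\le1/R,\qquad|\mu+w_*-\psi(t_*,x_*)|\le L^{-9}.\tag{5}$$

*Proof.* The second bound follows from (3), (G1) and (G3), since $Z^3R^{-1/2}=L^{-10}$. In particular $|\mu+w_*|\le C$.

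We prove the first bound by induction on $r$, starting from $\sigma_0=0$. Summing (G1) over earlier rounds gives $\|E_r^{\mathsf T}\bar w\|\le CZ\eta\sqrt R$. So (4) and the induction hypothesis yield

$$\|e_r\|\le R^{-2}+R^{-1/2}\sigma_{r-1}\le2R^{-3/2},\qquad\|d_r\|\le CR^{-1/2},\qquad\|d_r\|_\infty\le3R^{-3/2}.\tag{6}$$

Note that (6) uses only rounds before $r$.

By Taylor's theorem, $\zeta^-_u=\zeta_u+d_{r,u}-\kappa_ud_{r,u}+O(Kd_{r,u}^2)$. Since $\bar\xi-\xi^-=E_r\zeta+B_r^-(\zeta-\zeta^-)$, conditions (G1), (G2) and Lemma 3.2 give

$$\begin{aligned}\|\bar\xi-\xi^-\|&\le CZ\eta+\|B_r^-d_r\|+KR^{-1/2}\|d_r\|_\infty\|d_r\|\\&\le CZ\eta+2R^{-1/2}\|e_r\|\ \le\ 3R^{-5/2}+2\sigma_{r-1}/R.\end{aligned}\tag{7}$$

The middle step uses $\|B_r^-b_r\|=O(\eta)$ and $\|d_r\|_\infty\le C\eta+\|e_r\|$. The update rule for $x$ now shows that after round $r$,

$$\|\bar x-x^-\|\le CR^{-3/2}+\frac CR\sum_{s<r}\sigma_s.$$

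To bound $\bar w-w^-$, subtract the first identity of (3) for the two runs. In each summand of the $-$ run, replace $(v^-,\xi^-)$ by $(\bar v,\bar\xi)$. This costs $C(\eta+\|\bar\xi-\xi^-\|)$ per round, which (7) controls. The remaining difference in round $s$ is

$$\tfrac12\big(\psi_{xx}(\bar t,\bar x)-\psi_{xx}(t^-,x^-)\big)\circ\bar\chi,$$

up to a vector of norm at most $CZ^3R^{-3/2}(\sigma_{s-1}+R\eta)\le CZ^3R^{-5/2}$. Using (G3), we obtain

$$\sigma_r\le CZ^3R^{-3/2}+\frac CR\sum_{s<r}\sigma_s,$$

with $C$ independent of $r$. The discrete Gronwall inequality gives $\sigma_r=O(L^{-10}/R)\le1/R$. ∎

**Bad rounds are negligible under $P^+$.** For (G1) and (G2), apply Lemma 2.1 conditionally on earlier rounds.

For (G3), stop the martingales after the first bad round. By (5), the increments of the first two are then bounded by $CZ^2/R^2$ and $CZ^2/R$. Reveal the third one coordinate at a time. Its increments are bounded by $L^{-9}K|b_{r,u}|$, and $\sum_r\|b_r\|^2\le1$. Lemma 2.1 gives all three bounds, and a union bound finishes the argument.

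**The privacy loss.** Let $\ell_r=\sum_u\log\big(p_{\theta_u^+}(Y_u)/p_{\theta_u^-}(Y_u)\big)$ be the loss in round $r$. If rounds $1,\dots,r$ are good, then (6), (G1) and (G2) give

$$\begin{aligned}\ell_r&=\langle\zeta,d_r\rangle+\tfrac12\|d_r\|^2-\tfrac12\langle\kappa,d_r\circ d_r\rangle+O(K\|d_r\|_\infty\|d_r\|^2)\\&=(\mu+w_*)\xi_*+\tfrac12(\mu+w_*)^2v_*+O(ZR^{-3/2}).\end{aligned}$$

Sum over rounds. By (5) and (G3), replacing $\mu+w_*$ with $\psi(t_*,x_*)$ costs $O(L^{-4})$. The second identity of (3), with (G1) and (G3), then gives

$$\Big|\sum_{s\le r}\ell_s\Big|\le|\Lambda(t_*,x_*)|+O(L^{-4})\le\varepsilon_0+1/L.\tag{8}$$

**Bad rounds are negligible under $P^-$.** Regularity implies $p_{\theta-d}^2/p_\theta\le e^{Kd^2}p_{\theta-2d}$. If the rounds before $r$ are good, (6) therefore gives

$$\mathbb E^+[e^{-2\ell_r}\mid\text{earlier rounds}]\le e^{K\|d_r\|^2}\le2.$$

Let $\mathcal B_r$ be the event that $r$ is the first bad round. By (8) and Cauchy–Schwarz,

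$$P^-(\mathcal B_r)=\mathbb E^+\big[\mathbf 1_{\mathcal B_r}e^{-\ell_1-\dots-\ell_r}\big]\le e^{\varepsilon_0+1}\sqrt{2P^+(\mathcal B_r)}.$$

Thus (8) with $r=R$ bounds the log-likelihood ratio outside an event that is negligible under both laws. ∎

## 4. Policy Feedback algorithm

Fix $\varepsilon>0$, $\gamma\in(0,1)$ and a curve $\alpha$. Choose $\varepsilon_0<\varepsilon$, the function $g$, and $\mu_0>0$ so that

$$(1-\gamma)\mu_\varepsilon^2<\mu_0^2<\mu^2.$$

Assume $L^{1000}\le k\le e^L$ and $\Delta\le Lk^2$.

**Lemma 4.1.** *There is a regular channel whose output contains a bit with the following properties. At $\theta=0$ it equals $1$ with probability at most $e^{-10L}$. For every $\theta$, its probability of being $1$ is within $\gamma/2$ of $\sin^2([\theta]/2)$, where $[\theta]$ is $\theta$ clipped to $[0,\pi]$.*

*Proof.* Let $\gamma'=\gamma/10$ and $M=5L/\gamma'$. With $X$ a standard logistic variable, set

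$$\beta(\theta)=(1-\gamma')\,\mathbb E\big([\theta-\gamma'+X/M]\big).$$

Then $0<\beta\le(1-\gamma')\pi$ and $0\le\beta'\le1-\gamma'$. Also $\beta(0)\le e^{-5L}$ and $|\beta(\theta)-[\theta]|\le5\gamma'$.

The channel outputs a bit with success probability $\sin^2(\beta(\theta)/2)$, which has Fisher information $\beta'^2$. Independently it outputs $\lambda(\theta)+X$, where $\lambda'=\sqrt{3(1-\beta'^2)}$. The logistic location family has information $1/3$, so the total is $1$.

Each derivative of the logistic density is bounded by a constant times the density. Hence $|\beta^{(j)}|\le C\min\{M^j\beta,M^{j-1}\}$ for $1\le j\le3$. It follows that the first three derivatives of the log-likelihood are $O(M^3)$, which is at most $K$. ∎

> **Algorithm 2: Policy Feedback**
>
> 1. With probability $ne^{-2L}-1$, clipped to $[0,1]$, output $\emptyset$ and stop.
> 2. Add $\mathcal N(0,L^4k^2)$ noise to each positive count. Output the items whose noisy count exceeds $L^3k$, and delete them from all sets.
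> 3. *(Filter.)* Order the users randomly and go through all pairs $\{i,j\}$ lexicographically. If both users are still present, delete both with probability $q_{ij}=\min\{1,L^{700}|W_i\cap W_j|^2/k^4\}$. From now on use only the surviving users and their items.
> 4. Assign items independently and uniformly to blocks $U_1,\dots,U_R$. Let $h_u$ be the current count of $u$ divided by $k$, and set
> $$\mathcal E_{ir}=\frac1{k^2}\sum_{u\in W_i\cap U_r}\alpha'(h_u)^2,\qquad\omega_{ir}=\min\Big\{1,\frac{\mu_0}{\sqrt{R\,\mathcal E_{ir}}}\Big\},\qquad\hat h_u=\frac1k\sum_{i:\,u\in W_i}\omega_{ir}\quad(u\in U_r).$$
> 5. Let $\Gamma=\max_u(h_u-\hat h_u)$, or $0$ if there are no items. Stop if $\Gamma+\mathcal N(0,R^{-6})>R^{-2}$.
> 6. Run Algorithm 1 with the channel of Lemma 4.1 on
> $$H_u=\alpha(\hat h_u),\qquad(A_r)_{iu}=\mathbf 1\{u\in W_i\}\,\frac{\omega_{ir}\,\alpha'(\hat h_u)}{\mu k}.$$
> Output the items whose bit is $1$.

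Step 2 follows the idea in [SDH23] of removing items that have already been found. Steps 4 and 5 protect users who have too many items on the steep part of $\alpha$.

**Theorem 4.1.** *For large $L$, Algorithm 2 is $(\varepsilon,e^{-L})$-DP. Suppose further that there are at most $e^L$ users and one of the following holds:*

*(a) $\alpha$ is nondecreasing and $\Delta\sup\alpha'^2\le(1-\gamma)\mu_\varepsilon^2k^2$;*

*(b) every user is generic and satisfies $k^{-2}\sum_{u\in W_i}\alpha'(c_u/k)^2\le(1-\gamma)\mu_\varepsilon^2$.*

*Then an item held by $c$ generic users is released with probability at least $\sin^2(\alpha(c/k)/2)-\gamma$.*

Theorem 1.1(a) follows from case (a). Take $k=\sqrt\Delta$, let $\alpha$ approximate $\min\{\pi,\mu_\varepsilon x\}$ uniformly with slightly smaller slope, and let the errors tend to zero slowly.

### 4.1 The filter is contractive

Filtering by a pairwise condition is in the spirit of FriendlyCore [TCK+22]. Part (1) below is the familiar stability of greedy matching under vertex deletion (see [BM08]).

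**Lemma 4.2.** *Suppose there are at most $e^{3L}$ users.*

1. *Step 3 can be coupled on neighboring databases so that the two sets of survivors differ in exactly one user.*
2. *Except with negligible probability, every survivor $i$ has $\sum_j|W_i\cap W_j|^2\le L^{-698}k^4$, where $j$ ranges over the other survivors.*

*Proof.* Use the same order and coins in both runs, and regard the missing user as deleted from the start. Suppose the runs currently differ only in user $i$. A pair acts differently in the two runs only if it is $\{i,j\}$, user $j$ is present, and the coin says to delete. Afterwards the runs differ only in $j$. This proves (1).

For (2), fix $i$. Let $Q$ be the running sum of $q_{ij}$ over the pairs examined while both members were present. Since $(1-q)e^q\le1$, the process $\mathbf 1\{i\text{ present}\}e^Q$ is a supermartingale. So $i$ survives with $Q>L^2$ with probability at most $e^{-L^2}$. Every pair of survivors was examined and has $q_{ij}<1$. A union bound over $i$ completes the proof. ∎

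### 4.2 Privacy analysis of Policy Feedback

Step 1 is $(0,e^{-2L})$-DP and lets us assume that both databases have at most $e^{3L}$ users.

Step 2 is $(o(1),\text{negligible})$-DP. Indeed, the counts have $\ell_2$-sensitivity at most $\sqrt L\,k$, and an item of count $1$ is output with negligible probability. Except with negligible probability, its output contains every item of count above $L^4k$ in either database. Condition on such an output.

Couple step 3 by Lemma 4.2 and use the same blocks in both runs. It remains to compare steps 4–6 on two databases, labeled $-$ and $+$, that differ in one user $*$. All their counts are at most $L^4k$, and

$$\sum_{j\ne*}|W_j\cap W_*|^2\le L^{-698}k^4.\tag{9}$$

Add the items held only by $*$ to the $-$ instance, with zero columns and $H_u=0$. They do not affect the other coordinates. Some one of them receives bit $1$ with probability at most $\Delta e^{-10L}\le e^{-7L}$, so this changes the output law by at most $e^{-7L}$.

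Since $h^+-h^-=\mathbf 1_{W_*}/k$, each common user has $|\mathcal E_{jr}^+-\mathcal E_{jr}^-|\le C|W_j\cap W_*|/k^3$. The weight $\omega_{jr}$ is $CR$-Lipschitz in $\mathcal E_{jr}$. So (9) gives $\|\bar\omega_r-\omega_r^-\|\le CR/k$.

The user–item incidence matrix has row sums at most $Lk^2$ and column sums at most $L^4k$. Its operator norm is thus at most $L^3k^{3/2}$. Therefore, on block $r$,

$$\hat h^+-\hat h^-=\frac{\omega_{*r}}k\mathbf 1_{W_*}+y_r,\qquad\|y_r\|\le CRL^3k^{-1/2}\le k^{-1/3}.\tag{10}$$

In particular $|\Gamma^+-\Gamma^-|\le2k^{-1/3}$, so the outcomes of step 5 are $(o(1),\text{negligible})$-close. If $\Gamma^+>3R^{-2}$, both runs stop except with negligible probability. Otherwise we check the hypotheses of Theorem 3.1.

1. We have $\mu^2\|a_r\|^2\le\omega_{*r}^2\mathcal E_{*r}^++CL\Gamma^+\le\mu_0^2/R+CL/R^2\le\mu^2/R$. Each column has norm at most $C\sqrt{L^4k}/k\le\eta$.

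2. By (9), $\|A_r^-a_r\|^2\le CL^{-698}\le\eta^4$.

3. By (10) and Taylor's theorem, $\|H_r^+-H_r^--\mu a_r\|\le C\|y_r\|+C\sqrt\Delta/k^2\le\eta$. Also $\|\hat h^+-\hat h^-\|^2\le CL$ on block $r$, so
$$\|A_r^+-[A_r^-;a_r]\|_F^2\le\frac C{k^2}\big(\Delta\|\bar\omega_r-\omega_r^-\|^2+L^4k\cdot L\big)\le\frac{CL^5}k\le\eta^2.$$

By Theorem 3.1 and composition, the algorithm is $(\varepsilon_0+o(1),O(e^{-2L}))$-DP, and hence $(\varepsilon,e^{-L})$-DP. ∎

### 4.3 Utility analysis of Policy Feedback

We ignore negligible events. Step 1 does not stop the algorithm, and only rare items remain after step 2.

Toss all the filter's coins in advance. Among the pairs containing a generic holder of a given remaining item, the expected number of coins saying "delete" is at most $L^4k\cdot L^{-100}$. By a Chernoff bound, every remaining item loses at most $k/L^2$ generic holders.

Hence $h_u\ge c/k-L^{-2}$ for an item with $c$ generic holders. In case (b) we also have $h_u\le c/k$. In both cases $\alpha(h_u)\ge\alpha(c/k)-o(1)$, and every survivor satisfies

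$$\sum_r\mathcal E_{ir}\le(1-\gamma)\mu_\varepsilon^2+O(1/L).$$

By Lemma 2.1, each $\mathcal E_{ir}$ is within $CL\sqrt\Delta/k^2=o(1/R)$ of $R^{-1}\sum_s\mathcal E_{is}$. So all weights $\omega_{ir}$ equal $1$, $\Gamma=0$, and step 5 does not stop. Lemmas 3.1 and 4.1 now give release probability at least $\sin^2(\alpha(c/k)/2)-\gamma/2-o(1)$. This completes the proof of Theorem 4.1. ∎

## 5. Optimality

In this section $k\to\infty$, and the database is $D\sim\mathcal D_k(\nu)$.

**Lemma 5.1.** *Fix a curve $\alpha$. With probability $1-o(1)$:*

1. *every set has size at most $k^2(\int_I\nu+o(1))=O(k^2\log k)$, and any two users share at most $10$ items;*
2. *every user has $k^{-2}\sum_{u\in W_i}\alpha'(c_u/k)^2=\mathcal E(\alpha)+o(1)$;*
3. *$\frac1{Nk}\sum_u\sin^2\frac{\alpha(c_u/k)}2=\mathcal Y(\alpha)+o(1)$ and $\frac1{Nk^2}\sum_uc_u\alpha'(c_u/k)^2=\mathcal E(\alpha)+o(1)$.*

*The errors are uniform over profiles with a given bound on $x\nu(x)$. Part (1) also holds given the value of any one $x_u$.*

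*Proof.* Set sizes are sums of independent Bernoulli variables, so Chernoff bounds apply. The overlap of two users is such a sum with mean $O(k^4/N)=O(1/k)$. It exceeds $10$ with probability $O(k^{-11})$, and there are $O(k^{10})$ pairs.

Given $x_u$, the count $c_u$ is $\mathrm{Poisson}(kx_u)$. So with probability $1-o(1)$, we have $|c_u/k-x_u|\le k^{-1/3}(1+x_u)$ for all $u$. We may then replace $c_u/k$ by $x_u$ in (2) and (3), at cost $o(1)$. The resulting sums have independent nonnegative terms of size $O(k^{-2})$ and, up to $o(1)$, the stated means. Bernstein's inequality and a union bound finish the proof. ∎

### 5.1 Every private algorithm has bounded energy

Fix an $(\varepsilon,\delta)$-DP algorithm with $\delta\le k^{-3}$, and let $S$ be its output on $D$. Put

$$f(x)=\frac1m\sum_u\Pr[u\in S\mid x_u=x].$$

**Lemma 5.2.** *There are bounded functions $y,e$ on $I$ with $\int_Iy^2\nu\le\mu_\varepsilon^2+o(1)$ and $\int_I|e|\nu=O(k^{-1/5})$ such that, for all $x\in I$,*

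$$2\arcsin\sqrt{f(x)}=\int_{1/k}^x(y+e)+O(k^{-3/4}).\tag{11}$$

*Proof.* Let $\tau=k^{-3/2}$ and

$$\vartheta(x)=\int_0^{f(x)}\frac{ds}{\sqrt{s(1-s)+\tau}}=2\arcsin\sqrt{f(x)}+O(\sqrt\tau).$$

At $x=1/k$ the count $c$ is $\mathrm{Poisson}(1)$. An absent item is never released, so group privacy gives $f(1/k)\le\delta\,\mathbb E[ce^{\varepsilon c}]=O(\delta)$. Let $y$ be $\vartheta'$ clipped to $[-k^{1/5},k^{1/5}]$, and let $e=\vartheta'-y$. Then (11) holds.

Write $\|y\|_\nu^2=\int_Iy^2\nu$ and $\tilde y=y/\max\{1,\|y\|_\nu\}$. Draw one more user $W$, and let $S'$ be the output on $D$ with $W$ added. For any set $O$ of items define

$$s_u(O)=\frac{\tilde y(x_u)\,(\mathbf 1\{u\in O\}-f(x_u))}{k\sqrt{f(x_u)(1-f(x_u))+\tau}},$$

$$T(O)=\sum_u(\mathbf 1\{u\in W\}-p_u)s_u(O),\qquad V(O)=\sum_up_u(1-p_u)s_u(O)^2.$$

We have $|s_u|\le k^{-1/20}$ and $\mathbb EV(S)\le(1+o(1))\|\tilde y\|_\nu^2$.

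Differentiate the likelihood of $D$ in $x_u$, and use the Poisson identity $\mathbb E[n\,\phi(n)]=N\,\mathbb E\phi(n+1)$. With $p=kx/N$, this gives

$$f'(x)=\frac k{p(1-p)}\cdot\frac1m\sum_u\mathbb E\big[(\mathbf 1\{u\in W\}-p)\mathbf 1\{u\in S'\}\mid x_u=x\big].$$

Since $\tilde y\vartheta'\ge0$ and $p=o(1)$, it follows that

$$\mathbb ET(S')=(1+o(1))\int_I\tilde y\,\vartheta'\nu.\tag{12}$$

We now bound the left side by privacy. Put $Q=T-z_\varepsilon\sqrt V$, with positive and negative parts $Q_\pm$. We have $\mathbb E\sup_O|Q(O)|=O(k^2\log k)=o(1/\delta)$. Applying privacy conditionally on $D$, $W$ and the frequencies gives

$$\mathbb EQ(S')\le e^\varepsilon\,\mathbb EQ_+(S)-e^{-\varepsilon}\,\mathbb EQ_-(S)+o(1).$$

Given the frequencies, $W$ is independent of $S$. By Lemma 2.2 and (1), the right side equals

$$\mathbb E\sqrt{V(S)}\cdot\mathbb E[(G-z_\varepsilon)g_\varepsilon(G)]+o(1)=(\mu_\varepsilon-z_\varepsilon)\,\mathbb E\sqrt{V(S)}+o(1).$$

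Given the frequencies, the laws of $S$ and $S'$ are within total variation distance $N^{-1/2}$, because $\mathrm{Poisson}(N)$ and $\mathrm{Poisson}(N)+1$ are. Also $\mathbb E\sup_O\sqrt{V(O)}=O(k\log k)$. Hence $\mathbb E\sqrt{V(S')}=\mathbb E\sqrt{V(S)}+o(1)$, and

$$\mathbb ET(S')\le\mu_\varepsilon\|\tilde y\|_\nu+o(1).\tag{13}$$

Pointwise, $y\vartheta'=y^2+k^{1/5}|e|$. So (12) and (13) give

$$\|y\|_\nu^2+k^{1/5}\int_I|e|\nu\le(\mu_\varepsilon+o(1))\|y\|_\nu+o(1),$$

which implies both bounds. ∎

### 5.2 The release curve

*Proof of Theorem 1.1(b).* Take $k=\sqrt\Delta$, constants $b<b'<b''$, and $\nu=\mathbf 1_{(0,b']}/b''$. Extend the algorithm to sets larger than $\Delta$ by truncating them.

Given $x_u=b'$, with probability $1-o(1)$ the database is of the stated kind (Lemma 5.1) and $c_u\ge bk$. So $f(b')\ge q-o(1)$. By Lemma 5.2 and Cauchy–Schwarz,

$$2\arcsin\sqrt{f(b')}\le\sqrt{b'b''}\,\mu_\varepsilon+o(1).$$

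Let $b''\downarrow b$. ∎

**Remark 5.1** (Overlaps matter). Let $\delta\le\Delta^{-2}$. Suppose an algorithm released all items of count at least $b\sqrt\Delta$ with a fixed probability $q>0$, regardless of overlaps. Running it on $j$ copies of each user gives a $(j\varepsilon,je^{j\varepsilon}\delta)$-DP algorithm. Theorem 1.1(b) then forces $q\le F_{j\varepsilon}(b/j)$. This tends to $0$ as $j\to\infty$, since $\mu_{j\varepsilon}=O(\sqrt j)$. So no threshold $O(\sqrt\Delta)$ is possible on all databases.

### 5.3 The output size

*Proof of Theorem 1.2.* We begin with two facts about the capacity.

First, it is finite. By Cauchy–Schwarz and monotonicity, $\alpha(x)^2\nu(x)/x\le\mathcal E(\alpha)$. This bounds the integrand of $\mathcal Y$ on $(0,1]$, and beyond that the integrand is $O(x^{-2})$.

Second, let $\alpha$ be any real Lipschitz function with $\alpha(0)=0$ and derivative compactly supported in $(0,\infty)$. For $s\ge1$,

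$$\mathcal E(\alpha)\le s^2\mu_\varepsilon^2\quad\Longrightarrow\quad\mathcal Y(\alpha)\le s^2\,\mathrm{Cap}_\varepsilon(\nu).\tag{14}$$

To see this, fold $\alpha$ into $[0,\pi]$, which preserves $\mathcal E$ and $\mathcal Y$. Divide it by any $s'>s$, which reduces $\mathcal Y$ by a factor of at most $s'^2$ by concavity of sine. Then mollify. The same scaling shows that the capacity is approached by curves of energy strictly below $\mu_\varepsilon^2$.

**No algorithm does better.** We have $\mathbb E|S|=(1+o(1))Nk\int_If\nu\,dx/x$. Take $y,e$ from Lemma 5.2, extend $y$ by zero, and put $\alpha(x)=\int_0^xy$. By (11),

$$\sqrt{f(x)}\le\Big|\sin\frac{\alpha(x)}2\Big|+O(k^{-3/4})+\min\Big\{1,\int_{1/k}^x|e|\Big\}.$$

Consider the squared norms of the three terms in $L^2(I,\nu\,dx/x)$. The first is at most $\mathrm{Cap}_\varepsilon(\nu)+o(1)$, by (14). The second is $O(k^{-1/2})$, because the total mass is $O(k)$. Since $\nu$ is nonincreasing, the third is at most

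$$\int_I|e(t)|\int_t^k\frac{\nu(x)}x\,dx\,dt\le2\log k\int_I|e|\nu=o(1).$$

Minkowski's inequality gives $\mathbb E|S|\le(\mathrm{Cap}_\varepsilon(\nu)+o(1))Nk$.

**One algorithm attains the bound.** Let $L=\lfloor k^{1/1000}\rfloor$ and truncate the sets to size $Lk^2$. Fix a sequence of curves $\alpha_1=0,\alpha_2,\dots$ such that every curve is a $C^1$ limit of members whose derivatives have a common compact support.

Fix $J$ and a small $\gamma>0$, and consider profiles with $x\nu(x)\le J$. For each $j\le J$, the two statistics in Lemma 5.1(3) have sensitivity $O(L/N)$. Laplace noise with total budget $\gamma$ therefore estimates all $\mathcal Y(\alpha_j)$ and $\mathcal E(\alpha_j)$ to within $o(1)$. Among the curves of estimated energy at most $(1-2\gamma)\mu_{\varepsilon-\gamma}^2$, choose the one of largest estimated yield. Run Algorithm 2 on it with parameters $\varepsilon-\gamma$ and $\gamma$. The whole procedure is $(\varepsilon,\delta)$-DP.

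By Lemma 5.1, condition (b) of Theorem 4.1 holds with probability $1-o(1)$. All $J$ curves vanish on a common neighborhood of $0$, and only $O_J(Nk)$ items have $c_u/k$ outside it. Hence

$$\frac{\mathbb E|S|}{Nk}\ge\max\big\{\mathcal Y(\alpha_j):j\le J,\ \mathcal E(\alpha_j)\le(1-3\gamma)\mu_{\varepsilon-\gamma}^2\big\}-C_J\gamma-o(1),$$

uniformly over these profiles. Choose $\gamma=\gamma_J\to0$ with $C_J\gamma_J\to0$, and let $J$ grow sufficiently slowly with $k$. For every profile, the right side then tends to $\mathrm{Cap}_\varepsilon(\nu)$. ∎

**Remark 5.2** (Zipf's law). For $\nu(x)=1/x$, rescaling $x$ shows that the capacity is a positive absolute constant times $\mu_\varepsilon$. So the optimum is $\Theta(Nk)$.

Compare this with any policy in the Gaussian framework of [GGK+20], for $\delta\le k^{-8}$ in the range of Theorem 1.2. Its threshold is $\rho=\Omega(\log(1/\delta))$. Items of weight below $\rho/2$ are released with probability at most $\delta^{1/4-o(1)}$, and contribute $Nk^{o(1)}$ in total. Only $O(Nk/\rho)$ items in expectation have count above $k\rho$. By Cauchy–Schwarz, any other item of weight at least $\rho/2$ uses at least $\rho/(4k)$ of the users' total squared budget $n$. The expected output size is therefore $O(Nk/\log(1/\delta))$.

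## 6. Conclusions and open problems

When contributions may depend on the noise, a small $\delta$ costs nothing to first order for generic users. This gives the optimal release curve and, for independent items, the optimal output size.

Three questions remain open. First, our condition allows pairwise overlaps up to $\sqrt\Delta/\mathrm{polylog}$, while Remark 5.1 uses identical users. We do not know whether overlaps up to $\Delta/\mathrm{polylog}$ can be tolerated. Second, we do not know the capacity for strongly correlated items such as $n$-grams. Third, a numerically tight analysis of a feedback policy is needed to learn how much of the gain is available at realistic values of $\Delta$.
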